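\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
A Short Proof of the Error Bound for\\ Corrected Binary Dynamic Search
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

A household water tank can be emptied on any day, and it must be emptied before its contents become unsafe. Mintz, Shen, and Aswani introduced Binary Dynamic Search (BiDS) for discounted control problems with resets of this kind. Their main theorem says that BiDS stops and approximates the value function uniformly to a chosen tolerance $\epsilon$. This paper gives a short proof for Borel models with nonnegative, possibly unbounded costs. We correct an interchange of two branches in the printed algorithm and assume that its initial search interval is finite, since the statement is false without either adjustment. The proof shows that each test made by the search certifies the function just computed as a lower or an upper bound on the optimal cost. It uses neither the dynamic programming equations for the value function nor the existence or uniqueness of a fixed point, and it gives the error bound $\epsilon/2$.

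\end{abstract}

\section{INTRODUCTION}

Where piped water arrives for only a few hours a day, households must decide how much to store and when to discard what has gone stale. Mintz, Shen, and Aswani \cite{mintz2017} abstracted this into a class of discounted stochastic control problems in which the controller may pay to return to a fixed state, and must do so at least every $k$ steps. Their Binary Dynamic Search (BiDS) algorithm guesses the optimal cost $v$ at the reset state. A backward recursion turns the guess into a candidate value function $V(\cdot,v)$ and a revised guess $\Upsilon(v)$, and the comparison of $v$ with $\Upsilon(v)$ drives a bisection. Theorem 1 of \cite{mintz2017} asserts that the search stops with a candidate that is uniformly within $\epsilon$ of the optimal cost $J$.

In this paper, we prove that theorem directly from the definition of $J$. The main point is that the comparison locates the whole candidate function:
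\begin{equation}
\label{eq:main}
\begin{aligned}
v\leq\Upsilon(v)\ &\Longrightarrow\ V(\cdot,v)\leq J,\\
v\geq\Upsilon(v)\ &\Longrightarrow\ V(\cdot,v)\geq J.
\end{aligned}
\end{equation}
So $J$ lies between the candidates at the two ends of the search interval, and these differ by at most its length.

We take the model data to be Borel, as \cite{mintz2017} leaves measurability unspecified. Two adjustments are also needed for the statement to be true. The pseudocode in \cite{mintz2017} lowers the upper endpoint when $v<\Upsilon(v)$ and raises the lower endpoint otherwise, and these updates must be exchanged. In addition, the initial upper endpoint must be finite, which is asserted in \cite{mintz2017} but does not follow from the hypotheses there. We do not assume that costs are bounded, that the control set is compact, or that minima are attained.

\subsection{Earlier Analysis of BiDS}

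The proof in \cite{mintz2017} derives dynamic programming equations for $J$ from Bellman's principle and shows that $\Upsilon$ is monotone. It then identifies the optimal cost at the reset state as a fixed point of $\Upsilon$, cites a uniqueness theorem to exclude other fixed points, and propagates the error through the recursion. This takes four inductions and a four-case lemma on minima. It is the only proof we know of: the later inventory study \cite{lee2025} uses BiDS and refers to \cite{mintz2017} for its guarantees.

That route can be shortened by noting that $\Upsilon$ is a contraction, but identifying the fixed point still takes the optimality equation for $J$. On a continuous state space that equation is itself a substantial theorem, which includes the measurability of $J$ \cite{strauch1966,bertsekas1978}. Our argument bypasses it. We prove (\ref{eq:main}) from one conditional expectation identity, and we cite only general facts about measurable functions and selections.

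\subsection{Restart Problems and Verification Arguments}

Replacing the future by a scalar payment goes back at least to Whittle's retirement problem \cite{whittle1980}, which Katehakis and Veinott \cite{katehakis1987} connected to restarting in a fixed state. Sonin \cite{sonin2011} treats this connection abstractly, Steinberg \cite{steinberg2011} allows restart fees, and Neely \cite{neely2010} uses a similar bisection for renewal systems.

Our technique is also classical. Bounding an optimal cost by a solution of a one-step inequality is the verification method of \cite{dubins1965,blackwell1965,strauch1966}, and MacQueen \cite{macqueen1966} obtained computable bounds from Bellman residuals. What we add is the observation that the BiDS test determines the sign of the Bellman residual at every state at once, and that the forced resets dispose of the remainder term even when costs are unbounded.

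\subsection{Outline}

Section \ref{sec:model} states the model and the algorithm. Section \ref{sec:proof} proves (\ref{eq:main}) and deduces the theorem. The examples in Sect.~\ref{sec:examples} show why the two adjustments are needed.

\section{Reset Control Model and BiDS Algorithm}
\label{sec:model}

This section recalls the setting of \cite{mintz2017} in compact notation. Expectations take values in $[0,\infty]$, and $0\cdot\infty=0$.

\subsection{Stochastic Optimal Control Formulation}

Fix an integer $k\geq1$, a discount factor $\gamma\in[0,1)$, a reset state $\zeta\in\mathbb{R}^p$, and a nonempty Borel set $\mathcal{U}\subseteq\mathbb{R}^q$. A state is a pair $z=(x,t)\in\mathbb{R}^p\times\{0,\ldots,k\}$, where $t$ is the time since the last reset. An action is a pair $a=(u,r)$, where $r=1$ means a reset. The set $\mathcal{A}(z)$ of allowed actions is $\mathcal{U}\times\{0,1\}$ if $t<k$ and $\mathcal{U}\times\{1\}$ if $t=k$.

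Let $w,w_0,w_1,\ldots$ be i.i.d.\ random vectors. Put $(\xi,\tau)=(x,t)$ if $r=0$ and $(\xi,\tau)=(\zeta,0)$ if $r=1$, and define
\begin{equation}
\begin{aligned}
f(z,a,w)&=\big(h(\xi,\tau,u,w),\,\tau+1\big),\\
S(z)&=\E\big[s(x,t,w)\big],\\
c(z,a)&=\E\big[g(\xi,\tau,u,w)\big]+r\,S(z).
\end{aligned}
\end{equation}
Here the dynamics $h$, the stage cost $g\geq0$, and the reset cost $s\geq0$ are Borel functions. We will not need the further assumptions in \cite{mintz2017} that $g$ and $s$ are continuous and that $s$ vanishes at $x=\zeta$.

The information at time $n$ is $\mathcal{F}_n$, where $(\mathcal{F}_n)$ is a complete filtration such that $w_n$ is $\mathcal{F}_{n+1}$-measurable and independent of $\mathcal{F}_n$. A policy $\pi$ chooses $\mathcal{F}_n$-measurable actions $a_n=(u_n,r_n)\in\mathcal{A}(z_n)$, and the state moves to $z_{n+1}=f(z_n,a_n,w_n)$. With $c_n=c(z_n,a_n)$, the cost of the policy and the optimal cost are
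\begin{equation}
C^\pi(z_0)=\E\Big[\sum_{n=0}^\infty\gamma^nc_n\Big],\qquad J(z_0)=\inf_\pi C^\pi(z_0).
\end{equation}
This is the objective of \cite{mintz2017}, with $w_n$ integrated out of the $n$-th term.

\subsection{The BiDS Algorithm}

Given $v\in[0,\infty)$, set $G(x,k,v)=\infty$ and compute backward in $t$
\begin{align}
V(x,t,v)&=\min\big\{v+S(x,t),\,G(x,t,v)\big\},\label{eq:V}\\
G(x,t,v)&=\inf_{u\in\mathcal{U}}\E\big[g(x,t,u,w)\nonumber\\
&\qquad\quad+\gamma V(h(x,t,u,w),t+1,v)\big],\label{eq:G}
\end{align}
where (\ref{eq:V}) is used for $t\leq k$ and (\ref{eq:G}) for $t<k$. The revised guess is $\Upsilon(v)=G(\zeta,0,v)$, and the initial upper endpoint is
\begin{multline}
\label{eq:Jbar}
\overline{J}=\frac{1}{1-\gamma}\inf_{u\in\mathcal{U}}\E\big[g(\zeta,0,u,w)\\
+\gamma S(h(\zeta,0,u,w),1)\big].
\end{multline}
Algorithm \ref{alg:bids} is the BiDS algorithm of \cite{mintz2017} with its two endpoint updates exchanged.

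\begin{algorithm}[t]
\caption{BiDS with Corrected Endpoint Updates}\label{alg:bids}
\begin{algorithmic}[1]
\State $\underline{v}\leftarrow0$ and $\overline{v}\leftarrow\overline{J}$
\Repeat
\State $v\leftarrow(\underline{v}+\overline{v})/2$
\State compute $\Upsilon(v)$ from (\ref{eq:V}) and (\ref{eq:G})
\State \textbf{if} $v<\Upsilon(v)$ \textbf{then} $\underline{v}\leftarrow v$ \textbf{else} $\overline{v}\leftarrow v$
\Until{$\overline{v}-\underline{v}\leq\epsilon$}
\State \textbf{return} $v^*=(\underline{v}+\overline{v})/2$
\end{algorithmic}
\end{algorithm}

\subsection{Measurability}

A $[0,\infty]$-valued function on a Borel subset of a Euclidean space is \emph{lower semianalytic} (lsa) if its strict sublevel sets are analytic. We use two standard facts from \cite[Lemma 7.30 and Props.~7.47, 7.48, 7.50]{bertsekas1978}; see also \cite[Sect.~2.1]{yu2015}.

\emph{Closure.} Borel functions are lsa, and lsa functions are universally measurable. The lsa property is preserved by sums, minima, nonnegative multiples, and precomposition with Borel maps. It is also preserved by integrating one variable against a Borel probability measure, and by taking the infimum over one variable in a Borel set. In particular, $G(\cdot,v)$ and $V(\cdot,v)$ are well defined and lsa.

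\emph{Selection.} If $Q$ is lsa on the Borel set $\{(z,a):a\in\mathcal{A}(z)\}$ and $\eta>0$, then there is a universally measurable map $\mu$ with $\mu(z)\in\mathcal{A}(z)$ and $Q(z,\mu(z))\leq\inf_{a\in\mathcal{A}(z)}Q(z,a)+\eta$ for all $z$. Since the filtration is complete, $a_n=\mu(z_n)$ is a policy.

\section{Correctness of the BiDS Algorithm}
\label{sec:proof}

We first determine what a single test reveals about $J$. The main result then follows by looking at the final endpoints.

\begin{proposition}
\label{prop:test}
Let $v\in[0,\infty)$. If $v\leq\Upsilon(v)$, then $V(\cdot,v)\leq J$. If $v\geq\Upsilon(v)$, then $V(\cdot,v)\geq J$.
\end{proposition}

\begin{proof}
Define the lsa function $Q(z,a)=c(z,a)+\gamma\E[V(f(z,a,w),v)]$. Minimizing separately over $r=1$ and $r=0$ gives
\begin{equation}
\label{eq:key}
\inf_{a\in\mathcal{A}(z)}Q(z,a)=\min\big\{\Upsilon(v)+S(z),\,G(z,v)\big\},
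\end{equation}
which is (\ref{eq:V}) with $\Upsilon(v)+S$ in place of $v+S$. For any policy and initial state, let $M_n=\sum_{j<n}\gamma^jc_j+\gamma^nV(z_n,v)$. Since $w_n$ is independent of $\mathcal{F}_n$,
\begin{equation}
\label{eq:step}
\E[M_{n+1}\mid\mathcal{F}_n]=\sum_{j<n}\gamma^jc_j+\gamma^nQ(z_n,a_n).
\end{equation}

Suppose $v\leq\Upsilon(v)$. Then $Q(z,a)\geq V(z,v)$ by (\ref{eq:key}), so $\E[M_{n+1}\mid\mathcal{F}_n]\geq M_n$ under every policy $\pi$. Fix $N$, and let $T$ be the first $n\geq N$ with $r_n=1$. The forced resets give $T\leq N+k$. Since $\{T>n\}\in\mathcal{F}_n$, the sequence $\E[M_{\min\{n,T\}}]$ is nondecreasing in $[0,\infty]$, and so $M_0\leq\E[M_T]$. Also $V(z_T,v)\leq v+S(z_T)\leq v+c_T$, because $r_T=1$. Hence
\[
V(z_0,v)=M_0\leq\E[M_T]\leq C^\pi(z_0)+\gamma^Nv.
\]
Letting $N\to\infty$ and minimizing over $\pi$ proves the first claim.

Suppose $v\geq\Upsilon(v)$, and let $\eta>0$. By (\ref{eq:key}) we can select $\mu$ with $Q(z,\mu(z))\leq V(z,v)+\eta$ for all $z$. Under this policy, (\ref{eq:step}) gives $\E[M_{n+1}]\leq\E[M_n]+\gamma^n\eta$. As $V\geq0$, monotone convergence yields
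\begin{equation}
\label{eq:policy}
C^\mu(z_0)\leq\sup_n\E[M_n]\leq V(z_0,v)+\frac{\eta}{1-\gamma}.
\end{equation}
Since $J\leq C^\mu$ and $\eta$ is arbitrary, the second claim follows.
\end{proof}

We can now prove Theorem 1 of \cite{mintz2017} in its corrected form.

\begin{theorem}
\label{thm:bids}
In the model of Sect.~\ref{sec:model}, suppose $\overline{J}<\infty$ and $\epsilon>0$. Then Algorithm \ref{alg:bids} stops after $i$ passes, where $i$ is the least positive integer with $2^{-i}\overline{J}\leq\epsilon$, and
\[
\sup_x\big|V(x,t,v^*)-J(x,t)\big|\leq\epsilon/2,\qquad t=0,\ldots,k.
\]
Both functions are finite wherever $S$ is. If either is infinite at some state, then so is the other, and their difference there is read as zero.
\end{theorem}

\begin{proof}
Each pass halves the interval, which gives the first claim. At all times the endpoints satisfy
\[
\underline{v}\leq\Upsilon(\underline{v})\qquad\text{and}\qquad\overline{v}\geq\Upsilon(\overline{v}).
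\]
Indeed, the update preserves these inequalities. They hold initially because $\Upsilon(0)\geq0$, and because $V(\cdot,v)\leq v+S$ and (\ref{eq:Jbar}) give $\Upsilon(\overline{J})\leq(1-\gamma)\overline{J}+\gamma\overline{J}=\overline{J}$. So Proposition \ref{prop:test} implies
\begin{equation}
\label{eq:sandwich}
V(\cdot,\underline{v})\leq J\leq V(\cdot,\overline{v}).
\end{equation}
Next, for $v,d\geq0$ we have
\begin{equation}
\label{eq:shift}
V(\cdot,v+d)\leq V(\cdot,v)+d.
\end{equation}
This is an equality at $t=k$. If it holds at $t+1$, then at $t$ the two entries of (\ref{eq:V}) increase by at most $d$ and $\gamma d$, so it holds at $t$. Finally, at termination put $d=v^*-\underline{v}=\overline{v}-v^*\leq\epsilon/2$. Then (\ref{eq:sandwich}) and (\ref{eq:shift}) give
\begin{gather*}
V(\cdot,v^*)\leq V(\cdot,\underline{v})+d\leq J+d,\\
J\leq V(\cdot,\overline{v})\leq V(\cdot,v^*)+d.
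\end{gather*}
Together with $V(\cdot,v^*)\leq v^*+S$, these prove the remaining claims.
\end{proof}

The same inequalities bound the cost of a policy read off from the recursion.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:bids}, form $Q$ with $v$ equal to the final $\overline{v}$, and let $\mu$ be a universally measurable selection that minimizes $Q$ to within $\eta>0$ at every state. Then $C^\mu\leq J+\epsilon+\eta/(1-\gamma)$.
\end{corollary}

\begin{proof}
Apply (\ref{eq:policy}) with $v=\overline{v}$, and note that (\ref{eq:shift}) and (\ref{eq:sandwich}) give $V(\cdot,\overline{v})\leq V(\cdot,\underline{v})+\epsilon\leq J+\epsilon$.
\end{proof}

In words, the upper endpoint supplies a stationary policy, and the lower endpoint certifies that no policy does much better from any initial state.

\section{Examples}
\label{sec:examples}

The first two examples satisfy all the hypotheses stated in \cite{mintz2017}. In both, take $k=1$, $\gamma=1/2$, $\mathcal{U}=\{0\}$, $h\equiv\zeta$, and $s\equiv0$.

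\emph{The endpoint updates.} Let $g\equiv1$. Then $J\equiv2$, $\overline{J}=2$, $V(x,1,v)=v$, and $\Upsilon(v)=1+v/2$, so every midpoint satisfies $v<\Upsilon(v)$. The rule printed in \cite{mintz2017} always lowers $\overline{v}$, and it returns $v^*=2^{-i}$ after $i$ passes. Its error is therefore at least $3/2$, however small $\epsilon$ is. Algorithm \ref{alg:bids} returns $v^*=2-2^{-i}$. When $\epsilon=2^{1-i}$ its error is exactly $\epsilon/2$, so the constant in Theorem \ref{thm:bids} is sharp.

\emph{The initial interval.} Let $g=|w|$ with $w$ a Cauchy random variable. This cost is finite, continuous, and nonnegative, yet $\overline{J}=\infty$ and the search interval has no finite midpoint.

\emph{The role of resets.} In \cite{mintz2017}, uniqueness for the dynamic programming equations is attributed to the nonnegativity of the costs. Nonnegativity alone does not suffice. For the system $x_{n+1}=2x_n$ with no resets, no costs, and $\gamma=1/2$, the function $|x|$ solves the Bellman equation although the optimal cost is zero. In Proposition \ref{prop:test}, stopping at a reset is what rules out such behavior.

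\section{Conclusion}

We proved the termination and error guarantee of BiDS for Borel reset control problems with nonnegative costs, once the endpoint updates are corrected and the initial interval is finite. The BiDS recursion differs from a Bellman update only in charging $v$ instead of $\Upsilon(v)$ for the future after a reset. Comparing these two numbers therefore places the computed function above or below the optimal cost, and bisection closes the gap.

\end{document}
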